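# Cycles and a sharp convergence threshold for a two-direction projection method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variational inequalities; Projection methods; Co-coercive mappings; Profitable directions; Cycles

**Abstract.** Yan, Han and Sun [Applied Mathematics and Computation 211 (2009) 118–129] combined two profitable directions into a projection method for variational inequalities that are co-coercive with modulus $c$, and stated that it converges globally. We show that this statement is false, and we find its exact range of validity when the parameter $\beta$ is constant and no numerical tolerances are used. With predictor relaxation $\theta$, the method solves all solvable problems of this class on a given closed convex set if and only if $\theta(1-\beta/(4c))\le1$, or the set is affine or has dimension at most one. In all other cases it cycles on strongly convex minimization problems with condition number arbitrarily close to one. In those cases, for any absolutely continuous distribution of starting points, there are also problems with condition number at most two on which it fails with probability arbitrarily close to one. We give a two-variable quadratic program on which it cycles with the published parameters.

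## 1. Introduction

Given a nonempty closed convex set $\Omega\subseteq R^n$ and a mapping $F:R^n\to R^n$, the variational inequality $\mathrm{VI}(F,\Omega)$ asks for $u^*\in\Omega$ with

$$F(u^*)^T(u-u^*)\ge0,\quad\forall u\in\Omega.\tag{1}$$

It is a complementarity problem when $\Omega=R^n_+$, and a minimization problem when $F$ is the gradient of a convex function; see [2] for background. We consider mappings that are co-coercive with modulus $c>0$, that is,

$$(u-v)^T(F(u)-F(v))\ge c\|F(u)-F(v)\|^2,\quad\forall u,v\in\Omega.\tag{2}$$

Let $P_\Omega$ be the projection onto $\Omega$. For $0<\beta<4c$, put

$$e=e(u,\beta)=u-P_\Omega[u-\beta F(u)],\qquad \alpha=1-\frac{\beta}{4c}.\tag{3}$$

The residual $e$ is a profitable direction: a short step along $-e$ reduces the distance to every solution. This leads to the descent step

$$\bar u=P_\Omega[u-\theta\alpha e],\qquad 0<\theta<2;\tag{4}$$

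see Han and Lo [3]. Li, Liao and Yuan [4] used (4) as a predictor. They showed that $d=u-\bar u$ is also profitable and obtained a convergent method by stepping along $-d$.

Yan, Han and Sun [1] then proposed the update

$$u_+=P_\Omega[u-\gamma(\eta^*e+\tau^*d)],\qquad0<\gamma<2,\tag{5}$$

where $(\eta^*,\tau^*)$ maximizes an estimate of the progress. When $e$ and $d$ are parallel, they take the step of [4]. Theorem 4.2 of [1] asserts convergence for every solvable co-coercive problem. We know of no earlier counterexample or correction.

We first show that $\tau^*<0$ whenever $e$ and $d$ are not parallel, whereas the proof of the estimate requires $\tau^*\ge0$. A gap of this kind leaves open whether the method converges anyway, perhaps for small $\gamma$, on simple sets, for well-conditioned problems, or from most starting points. Our main results answer these questions for constant $\beta$ and for the method without numerical tolerances.

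* If $\theta\alpha\le1$, or $\Omega$ is affine, or $\dim\Omega\le1$, the method coincides with that of [4] and converges.
* In every other case, and for every $\gamma\in(0,2)$, it cycles on the given set $\Omega$ for gradients of strongly convex functions with condition number arbitrarily close to one.
* In the latter case, given an absolutely continuous distribution of starting points and $\varepsilon>0$, there is such a function with condition number at most two for which the iterates approach a cycle with probability greater than $1-\varepsilon$.

Thus the convergence theorem holds exactly when the new direction is never used. The same classification holds under the adaptive rule of [1] if $2c/5<\beta_0\le14c/15$. This includes the value $\beta_0=0.7c$ used there.

The closest related phenomenon that we know occurs in circumcentered methods. There, projecting onto two hyperplanes can differ from projecting onto the corresponding half-spaces, and can move an iterate away from the solutions; see Behling et al. [5]. Cycles on smooth strongly convex functions were found by Lessard, Recht and Packard [6] for the heavy-ball method and by Mai and Johansson [7] for Anderson acceleration. Their examples are unconstrained and have condition numbers $25$ and $250$. Goujaud, Dieuleveut and Taylor [8] search for cycles by semidefinite programming. These works concern other algorithms. Our construction has to work on a prescribed feasible set and with condition number close to one. It borrows from dynamical systems the idea of closing an orbit by a small local perturbation [9], but uses no theorem from that area.

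Section 2 collects preliminaries and Section 3 states the algorithm. Section 4 contains the construction and the main theorems. Section 5 gives two explicit linear complementarity examples, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean, and $\Omega^*$ is the solution set of (1). The projection is nonexpansive and satisfies

$$(z-P_\Omega(z))^T(v-P_\Omega(z))\le0,\quad\forall z\in R^n,\ v\in\Omega.\tag{6}$$

We use the following standard facts, which are not affected by the error in [1].

**Lemma 2.1** ([1, Lemmas 2.1 and 2.4, Theorem 2.1]). *Assume (2) and $\Omega^*\ne\emptyset$.*

(a) *A point $u$ solves (1) if and only if $e(u,\beta)=0$.*

(b) *For $u\in\Omega$ and $u^*\in\Omega^*$, we have $(u-u^*)^Te\ge\alpha\|e\|^2$.*

(c) *Let $\{u^k\}\subset\Omega$, $\inf_k\beta_k>0$ and $C>0$. If*

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-C\|e(u^k,\beta_k)\|^2$$

*for all $k$ and all $u^*\in\Omega^*$, then $\{u^k\}$ converges to a solution.*

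**Definition 2.1.** For $0<m\le L$, let $\mathcal F(m,L)$ be the class of differentiable functions $f$ for which $f-\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Such a function has condition number at most $L/m$.

For $f\in\mathcal F(m,L)$ we have

$$m\|u-v\|\le\|\nabla f(u)-\nabla f(v)\|\le L\|u-v\|.\tag{7}$$

Moreover, $\nabla f$ is co-coercive with modulus $1/L$ by the Baillon–Haddad theorem [10]. Hence $I-t\nabla f$ is nonexpansive for $0\le t\le2/L$. The problem $\mathrm{VI}(\nabla f,\Omega)$ has exactly one solution.

**Lemma 2.2.** *There is an absolute constant $C_0$ with the following property. For $p,v\in R^n$ and $r>0$, there is a smooth function $\varphi$, supported in the ball with center $p$ and radius $r$, such that $\nabla\varphi(p)=v$ and $\|\nabla^2\varphi\|\le C_0\|v\|/r$ everywhere.*

**Proof.** Fix a smooth function $\vartheta$ with $\vartheta(0)=1$ that vanishes on $[1,\infty)$. Take $\varphi(u)=\vartheta(\|u-p\|^2/r^2)\,v^T(u-p)$ and differentiate twice. □

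We often write $u=(x,y)\in R^{n-1}\times R$ and call $y$ the *height* of $u$.

**Lemma 2.3.** *Suppose that $\Omega\subseteq\{y\ge0\}$ contains a ball with center $(0,r)$ and radius $r>0$. Let $0<\rho<1$ and $\ell\in R$, and put*

$$\Omega_N=\rho^{-N}\Omega+(0,\ell),\qquad H=\{y\ge\ell\}.\tag{8}$$

*Then each compact subset of $\operatorname{int}H$ lies in $\Omega_N$ for all large $N$. If $z_N\to z$, then $P_{\Omega_N}(z_N)\to P_H(z)$.*

**Proof.** The interiors of the magnified balls increase to $\operatorname{int}H$, which gives the first assertion. Since $\Omega_N\subseteq H$, it follows that $\operatorname{dist}(z,\Omega_N)\to\operatorname{dist}(z,H)$. By (6) applied to $H$,

$$\|P_{\Omega_N}(z)-P_H(z)\|^2\le\operatorname{dist}(z,\Omega_N)^2-\operatorname{dist}(z,H)^2\to0.$$

Nonexpansiveness of $P_{\Omega_N}$ gives the second assertion. □

## 3. The algorithm

The method of [1] can be written as follows.

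**Algorithm 3.1**

**S0.** Take $u^0\in\Omega$, $\theta,\gamma\in(0,2)$ and $0<\beta_l\le\beta_0\le\beta_u<4c$. Put $k=0$.

**S1.** With $u=u^k$ and $\beta=\beta_k$, compute $e$ and $\alpha$ from (3). Stop if $e=0$.

**S2.** Put $s=\theta\alpha$ and compute

$$d=u-P_\Omega[u-se],\qquad\psi=\|d\|^2-s\,e^Td+s\alpha\|e\|^2.\tag{9}$$

**S3.** If $e$ and $d$ are linearly independent, determine $w=\eta^*e+\tau^*d$ from

$$e^Tw=\alpha\|e\|^2,\qquad d^Tw=\psi.\tag{10}$$

Otherwise put $w=\psi d/\|d\|^2$. Set $u^{k+1}=P_\Omega[u-\gamma w]$.

**S4.** With $\omega_k=\beta_k\|F(u^{k+1})-F(u^k)\|/\|u^{k+1}-u^k\|$, put

$$\beta_{k+1}=\begin{cases}\min\{\beta_u,2.5\beta_k\},&\omega_k<0.4,\\ \max\{\beta_l,2\beta_k/3\},&\omega_k>1.4,\\ \beta_k,&\text{otherwise}.\end{cases}\tag{11}$$

Increase $k$ and return to S1.

**Remark 3.1.** In the notation of [1], $2\psi=\Upsilon+\|d\|^2$, and formulas (28)–(29) there are the solution of (10). The second branch of S3 is the step of [4]. Remark 3.1 of [1] prescribes this branch when the determinant $\|e\|^2\|d\|^2-(e^Td)^2$ is too small, without specifying a tolerance. We take the tolerance to be zero. Positive tolerances are discussed in Remark 4.2 and Example 5.1.

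When $\beta_k\equiv\beta$, we write $u^{k+1}=T(u^k)$, with $T(u)=u$ at solutions, and put

$$G=\beta F,\qquad h=\gamma\alpha,\qquad\sigma=\max\{1,s,h\}<2.$$

Call $u$ *free* if both $u$ and $u-\sigma G(u)$ belong to $\Omega$. At a free point, convexity gives $e=G(u)$ and $d=se$. Hence $w=\alpha e$ and

$$T(u)=u-hG(u).\tag{12}$$

A *cycle* is a periodic orbit of $T$ with at least two points. It contains no solution. It *attracts* $u^0$ if the distance from $u^k$ to the cycle tends to zero. In that case $\liminf_k\|e(u^k,\beta)\|>0$.

## 4. Convergence analysis

We begin with a single step from a point $u\in\Omega$ with $e\ne0$. The coefficients in (10) maximize

$$\Phi(\eta,\tau)=2\eta\alpha\|e\|^2+2\tau\psi-\|\eta e+\tau d\|^2,$$

which is used in [1] as a lower bound on the decrease of the squared distance to a solution. Put

$$\chi=\alpha e^Td-\psi=(se-d)^T(d-\alpha e),\qquad d^\perp=d-\frac{e^Td}{\|e\|^2}e.$$

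**Lemma 4.1.** *We have $d\ne0$ and $\chi\ge0$. If $e$ and $d$ are linearly independent, then $s>1$, $\chi>0$, and*

$$\tau^*=-\frac{\chi}{\|d^\perp\|^2}<0,\qquad w=\alpha e-\chi\frac{d^\perp}{\|d^\perp\|^2}.\tag{13}$$

**Proof.** Let $z=se-d$. Applying (6) at $u-se$ gives

$$z^T(d-(u-v))\ge0,\quad\forall v\in\Omega.\tag{14}$$

The choice $v=u-e$ yields

$$0\le z^T(d-e)=(s-1)z^Te-\|z\|^2.\tag{15}$$

If $d=0$, the middle expression equals $-s\|e\|^2$, which is impossible.

If $z=0$, then $\chi=0$ and the directions are parallel. If $z\ne0$, then $u-se\notin\Omega$, so $s>1$. Now (15) gives $z^Te>0$, and therefore

$$\chi=z^T(d-e)+(1-\alpha)z^Te>0.$$

For independent directions, the first equation of (10) gives $w=\alpha e+\tau^*d^\perp$. The second then gives $\tau^*\|d^\perp\|^2=-\chi$. □

**Lemma 4.2.** *Assume (2) and let $u^*\in\Omega^*$. Then $(u-u^*)^Td\ge\psi$. If $e$ and $d$ are parallel, the next iterate $u_+$ satisfies*

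$$\|u_+-u^*\|^2\le\|u-u^*\|^2-\gamma(2-\gamma)\theta(2-\theta)\alpha^2\|e\|^2.\tag{16}$$

**Proof.** This is essentially the argument of [4]. Lemma 2.1(b) and (14) with $v=u^*$ give

$$(u-u^*)^Td\ge s\alpha\|e\|^2-(se-d)^Td=\psi.$$

Also,

$$\frac{\psi^2}{\|d\|^2}\ge2\psi-\|d\|^2=\|d-se\|^2+\theta(2-\theta)\alpha^2\|e\|^2.$$

In particular $\psi>0$. For $w=\psi d/\|d\|^2$, nonexpansiveness of $P_\Omega$ shows that the squared distance to $u^*$ decreases by at least $\gamma(2-\gamma)\psi^2/\|d\|^2$. This proves (16). □

**Remark 4.1.** The proof of Lemma 4.5 in [1] multiplies $(u-u^*)^Td\ge\psi$ by $\tau$. By (13), this reverses the inequality at every step with independent directions. Restoring the sign condition removes the new direction altogether, because

$$\Phi(\eta,\tau)=\alpha^2\|e\|^2-\|\eta e+\tau d-\alpha e\|^2-2\tau\chi.$$

Every maximizer over $\tau\ge0$ therefore gives $w=\alpha e$. The resulting method converges by Lemma 2.1.

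The next lemma describes the step near a flat part of the boundary. It shows that a nearly normal residual can produce a very long tangential step.

**Lemma 4.3.** *Suppose that $e=(p,b)$ and $d=(sp,t)$, where $p\in R^{n-1}$ is nonzero and $t\ne sb$. Then*

$$w=\left(\alpha p-\frac{b(t-\alpha b)}{\|p\|^2}\,p,\ t\right).\tag{17}$$

**Proof.** The vectors $e,d$ are independent and span the same plane as $(p,0)$ and $(0,1)$. Equations (9)–(10) give $(se-d)^T(w-d)=0$, so $w$ has height $t$. The equation $e^Tw=\alpha\|e\|^2$ determines its component along $(p,0)$. □

We now construct cycles. Through Lemma 4.6, assume that $\beta$ is constant, $s>1$, $\dim\Omega\ge2$, and $\Omega$ is not affine. Fix

$$0<m<L\le\min\{1/c,\,1/(2\beta)\}.\tag{18}$$

The orbit will approach the boundary almost perpendicularly and then jump far along it, as in (17). A small perturbation of the gradient will lift it back into the interior, from where it returns to its initial position.

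**Normalization.** We may work in the affine hull of $\Omega$. Indeed, a function in $\mathcal F(m,L)$ on this hull extends to $R^n$ by adding $m/2$ times the squared norm of the orthogonal coordinates, and the iterates do not change. So assume that $\Omega$ has interior points, $\Omega\ne R^n$ and $n\ge2$.

The algorithm commutes with rigid motions and with the scaling $(\Omega,f)\mapsto(t\Omega,t^2f(\cdot/t))$. These operations preserve $\mathcal F(m,L)$. The largest ball in $\Omega$ about a given interior point touches the boundary, and a supporting hyperplane at a contact point is tangent to that ball. We may thus assume that $\Omega$ is positioned as in Lemma 2.3. It suffices to construct the example on one of the sets $\Omega_N$.

**The unperturbed function.** Choose $\beta m<\mu<\lambda<\beta L$ and put

$$\rho=1-h\mu,\qquad q=1-h\lambda.$$

Then $\sigma\lambda<1$ and $0<q<\rho<1$. Choose $\ell>0$ with

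$$1-s\mu<\ell<\min\{1-\mu,\ (1-\sigma\mu)/\rho\}.\tag{19}$$

This is possible because $s>1$ and $(1-\sigma\mu)/\rho$ equals either $1$ or $(1-s\mu)/\rho$. We use these values of $\rho$ and $\ell$ in (8).

For small $\zeta>0$, the intervals $I_j=[(1-\zeta)\rho^{-j},(1+\zeta)\rho^{-j}]$, $j\in\mathbb Z$, are disjoint. Define a continuous function $\Lambda$ by

$$\Lambda(y)=\rho^{1-j}+q(y-\rho^{-j})\quad\text{for }y\in I_j,\tag{20}$$

by linear interpolation in the gaps, and by $\Lambda(y)=\rho y$ for $y\le0$. Then $\Lambda(\rho y)=\rho\Lambda(y)$ and $\Lambda(I_j)\subset I_{j-1}$. The slope in every gap is

$$\rho_1=\frac{\rho(1-\rho)-q\zeta(1+\rho)}{1-\rho-\zeta(1+\rho)}>\rho,$$

and $\rho_1\to\rho$ as $\zeta\to0$. Fix $\zeta$ so small that

$$\rho_1<1-h\beta m,\qquad1-\sigma\mu-\zeta>\rho\ell.\tag{21}$$

For $N\ge0$, let $\Lambda_N$ agree with $\Lambda$ up to $\rho^{-N}$ and continue with slope $q$ beyond that point. Let $g_N$ be a function with

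$$\nabla g_N(x,y)=\left(\lambda x,\ \frac{y-\Lambda_N(y)}h\right).$$

Its gradient step is

$$S_N(x,y):=(x,y)-h\nabla g_N(x,y)=(qx,\Lambda_N(y)).\tag{22}$$

We have $g_N\in\mathcal F((1-\rho_1)/h,\lambda)$. Both constants lie strictly between $\beta m$ and $\beta L$, and neither depends on $N$.

**The orbit.** Fix a unit vector $\nu\in R^{n-1}$. For a positive integer $K$, put

$$X=K\rho^{-K},\qquad\xi=q^{K+1}X,\qquad a_j=(q^{K+1-j}X\nu,\ \rho^{-j}),\quad0\le j\le K.$$

Thus $a_0=(\xi\nu,1)$. Let $C_1=\gamma\mu(1-\ell-\alpha\mu)$, which is positive by (19). Let $\delta$ be the unique positive solution of

$$\xi-h\delta+C_1/\delta=X.\tag{23}$$

As $K\to\infty$, we have $\xi\to0$, $\delta\to0$ and $\delta X\to C_1$.

Below, $K$ is chosen first, independently of $\Omega$ and $n$. Then $N$ is taken sufficiently large.

**Lemma 4.4.** *For all large $K$, and all $N$ large enough given $K$, there are $f\in\mathcal F(m,L)$ and $b_N\in\Omega_N$ such that the method for $\mathrm{VI}(\nabla f,\Omega_N)$ has the cycle*

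$$a_0\mapsto b_N\mapsto a_K\mapsto a_{K-1}\mapsto\cdots\mapsto a_0.\tag{24}$$

**Proof.** We will arrange that $G(a_0)=(\delta\nu,\mu)$. Consider first the step from $a_0$ on the half-space $H$ with this value of $G$. By (19),

$$e=(\delta\nu,\mu),\qquad d=(s\delta\nu,1-\ell).\tag{25}$$

By (17) and (23), the next iterate is

$$b=(X\nu,y_b),\qquad y_b=\max\{\ell,1-\gamma(1-\ell)\}\in[\ell,1).$$

Let $b_N$ be the result of the same step on $\Omega_N$. It depends on $G$ only through the prescribed value $G(a_0)$. Since the vectors (25) are independent, Lemma 2.3 gives $b_N\to b$.

Apply Lemma 2.2 twice. Let $\varphi_1$ have center $a_0$, radius $\zeta$ and vector

$$v_1=((\delta-\lambda\xi)\nu,0).$$

Let $\varphi_2$ have center $b_N$, radius $(1-q)X/3$ and vector

$$v_2=(S_N(b_N)-a_K)/h.$$

As $N\to\infty$, we have $v_2\to(0,\Lambda(y_b)-\rho^{-K})/h$. Hence $\|v_2\|\le X/(hK)$ for large $N$. The Hessians of $\varphi_1$ and $\varphi_2$ are therefore bounded in norm by

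$$\frac{C_0(\delta+\xi)}{\zeta}\qquad\text{and}\qquad\frac{3C_0}{h(1-q)K}.$$

Both bounds tend to zero as $K\to\infty$. Thus, for large $K$ and $N$,

$$f=(g_N+\varphi_1+\varphi_2)/\beta\in\mathcal F(m,L).$$

For large $K$ and $N$, the two supports are disjoint and lie in $\{y<X\}$. The first lies in $\{y\le1+\zeta\}$, and the second lies in $\{\|x\|>(1+q)X/2\}$. Consequently

$$G(a_0)=(\delta\nu,\mu),\qquad G(b_N)=(b_N-a_K)/h.$$

The first equality gives $T(a_0)=b_N$. By the second,

$$b_N-\sigma G(b_N)=b_N+\frac\sigma h(a_K-b_N).\tag{26}$$

Since $\sigma\ge h$, these points converge as $N\to\infty$ to a point of height at least $\rho^{-K}$. So $b_N$ is free for large $N$, and $T(b_N)=a_K$.

Finally, for $j\ge1$ let

$$Q_j=\{(x,y):\ \|x\|\le(1+q)X/2,\ y\in I_j\}.$$

This set misses both supports. For $N\ge j$ and $u\in Q_j$, the height of $u-\sigma G(u)$ is

$$(1-\sigma\mu)\rho^{-j}+(1-\sigma\lambda)(y-\rho^{-j})\ge(1-\sigma\mu-\zeta)\rho^{-j}>\ell,$$

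by (21). Thus $Q_j$ and its image under $I-\sigma G$ are compact subsets of $\operatorname{int}H$ that do not depend on $N$. For each fixed $j$ and all large $N$, every point of $Q_j$ is therefore free, and

$$T(x,y)=(qx,\ \rho^{1-j}+q(y-\rho^{-j}))\quad\text{on }Q_j.\tag{27}$$

In particular $T(a_j)=a_{j-1}$ for $1\le j\le K$. □

The long jump magnifies perturbations. If $q<\rho^2$, the return path more than compensates for this.

**Lemma 4.5.** *Suppose that $q<\rho^2$. Let $U$ be the closed ball with center $a_0$ and radius $\delta/K^2$. For all large $K$, and all $N$ large enough given $K$, the cycle (24) attracts every point of $U$, and $(0,1)\in\operatorname{int}U$.*

**Proof.** Constants in $O(\cdot)$ are independent of $K$, $N$, $\Omega$ and $n$. For large $K$ and $N$ we have $U\subset\Omega_N$.

Since $I-G$ and the projection are nonexpansive, $e$ is $2$-Lipschitz and $d$ is $6$-Lipschitz as functions of $u$. At $a_0$ they tend to the vectors (25) as $N\to\infty$. We may thus assume that $\mu/2\le\|e\|\le2$ and $\|d\|\le2$ on $U$. It follows that $\chi$ and $d^\perp$ are bounded and Lipschitz on $U$, with constants $O(1)$.

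For the vectors (25),

$$\|d^\perp\|=\frac{\delta(s\mu-1+\ell)}{\sqrt{\delta^2+\mu^2}}.$$

The numerator is positive by (19), and the denominator is less than one for large $K$. Since $d^\perp$ varies by $O(\delta/K^2)$ on $U$, we obtain

$$\|d^\perp\|\ge\tfrac12(s\mu-1+\ell)\delta\quad\text{on }U.\tag{28}$$

Now use (13) and the identity

$$\left\|\frac p{\|p\|^2}-\frac{p'}{\|p'\|^2}\right\|=\frac{\|p-p'\|}{\|p\|\,\|p'\|}.$$

They show that $T$ has a Lipschitz constant $D=O(\delta^{-2})$ on $U$. Hence $T(U)$ lies within distance

$$r=D\delta/K^2=O(\rho^{-K}/K)$$

of $b_N$. For large $K$ we have $r<\zeta\rho^{-K}$ and $r<(1-q)X/2$.

The map $I-\sigma G$ is nonexpansive, so it sends $T(U)$ to within distance $r$ of the point (26). For large $N$, this image lies in a fixed compact subset of $\operatorname{int}H$. Since $T(U)\subset\Omega_N$, every point of $T(U)$ is free.

The map $I-hG$ is also nonexpansive. Thus $T^2$ is $D$-Lipschitz on $U$, and $T^2(U)$ lies within distance $r$ of $a_K$. In particular $T^2(U)\subset Q_K$. By (27), the next $K$ steps start in $Q_K,\dots,Q_1$, and each multiplies distances by $q$.

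Therefore $T^{K+2}$ fixes $a_0$ and has Lipschitz constant

$$Dq^K=O\big(K^2(q/\rho^2)^K\big)$$

on $U$. For large $K$, it is a strict contraction of $U$ into itself. The intermediate iterates are Lipschitz on $U$ as well, so the cycle attracts $U$.

Finally, $\|(0,1)-a_0\|=\xi$, and $\xi K^2/\delta=O(K^4(q/\rho^2)^K)\to0$. □

We next show that distant starting points are carried into $U$.

**Lemma 4.6.** *Suppose that $q<\rho^2$, fix $K$ as in Lemma 4.5, and assume that for some $A>0$,*

$$\{(x,y):\ \|x\|\le2Ay,\ 0\le y\le1\}\subseteq\Omega.\tag{29}$$

*There is a countable set $E\subset R$ with the following property. If $\hat u=(\hat x,\hat y)\in\Omega$ satisfies $\hat y>0$, $\hat y\notin E$ and $\|\hat x\|\le A\hat y$, then the cycle (24) attracts $u^0=\rho^{-N}\hat u+(0,\ell)$ for all sufficiently large $N$.*

**Proof.** We first study the sequence

$$z^i=S_N^i(u^0)=\rho^{-N}\big(q^i\hat x,\ \Lambda_0^i(\hat y+\ell\rho^N)\big),$$

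where powers of maps denote iteration. For $y\ge0$ we have $qy\le\Lambda_N(y)\le\rho_1y$. Hence the heights of $z^i$ decrease to zero, and every $z^i$ satisfies $\|x\|\le Ay$.

Put $\Gamma=\Lambda/\rho$. This function is increasing, and $\Lambda^i=\rho^i\Gamma^i$. The difference $\Gamma(y)-y$ vanishes at the center of each $I_j$, decreases on $I_j$, and increases on each gap. Thus each gap contains exactly one fixed point of $\Gamma$. Every other positive orbit of $\Gamma$ converges monotonically to a power of $\rho$.

Every positive orbit of $\Lambda_0$ enters $(0,1]$ and then follows $\Lambda$. Let $E$ consist of the points whose $\Lambda_0$-orbit meets one of the fixed points of $\Gamma$ in the gaps. This set is countable because $\Lambda_0$ is injective.

For $\hat y\notin E$, there are $i,j\ge0$ with $\Lambda_0^i(\hat y)\in\operatorname{int}I_{-j}$. The same inclusion holds for $\hat y+\ell\rho^N$ when $N$ is large. By (20),

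$$|\Lambda_0^{i+t}(\hat y+\ell\rho^N)-\rho^{j+t}|\le\zeta\rho^jq^t,\qquad t\ge0.$$

Put $J=i+N-j$. Since $q<\rho$, it follows that for each fixed $l\ge0$,

$$z^{J-l}\to(0,\rho^{-l})\quad\text{as }N\to\infty.\tag{30}$$

In particular $z^J\in U$ for large $N$.

It remains to show that $z^0,\dots,z^J$ are the actual iterates. Fix $l\ge1$ with

$$\rho^{-l}>Y:=\max\{X,\ 2\ell/(1-\sigma\lambda)\}.$$

By (30), for large $N$ we have $z^{J-t}\in Q_t$ for $1\le t\le l$. The last $l$ steps are therefore covered by (27).

All earlier points have height greater than $Y$, so $G=\nabla g_N$ at these points. By induction from $z^0\in\Omega_N$, it suffices to show that such a point $u=(x,y)$ is free whenever it belongs to $\Omega_N$.

If $y\ge\rho^{-N}$, then

$$G(u)=\lambda(u-o),\qquad o=(0,(1-\mu/\lambda)\rho^{-N}).$$

By (29), $o\in\Omega_N$ for large $N$. Since $\sigma\lambda<1$, the point $u-\sigma G(u)$ lies on the segment from $u$ to $o$, so $u$ is free.

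If $y<\rho^{-N}$, write $(x',y')=u-\sigma G(u)$. The last coordinate of $G(u)$ lies in $[0,\lambda y]$. Hence

$$2\ell\le(1-\sigma\lambda)y\le y'<\rho^{-N},\qquad\|x'\|=(1-\sigma\lambda)\|x\|\le Ay'\le2A(y'-\ell).$$

By (29), $(x',y')\in\Omega_N$, so $u$ is again free. Lemma 4.5 now completes the proof. □

These lemmas give the first main theorem.

**Theorem 4.1.** *Let $\Omega$ be a closed convex set of dimension at least two that is not affine. Consider Algorithm 3.1 with constant $\beta\in(0,4c)$ and with $\theta,\gamma\in(0,2)$ satisfying*

$$\theta\left(1-\frac\beta{4c}\right)>1.$$

*Let $0<m<L\le\min\{1/c,1/(2\beta)\}$.*

(a) *There is $f\in\mathcal F(m,L)$ for which the method has a cycle on $\mathrm{VI}(\nabla f,\Omega)$.*

(b) *Suppose that $L\ge2m$. Let $\varepsilon>0$, and let $\mathbb P$ be a probability measure on $\Omega$ that is absolutely continuous with respect to Lebesgue measure on its affine hull. Then $f$ can be chosen so that*

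$$\mathbb P\{u^0:\text{ the cycle attracts }u^0\}>1-\varepsilon.$$

*In both cases, $\nabla f$ is co-coercive with modulus $c$ and the problem has a unique solution.*

**Proof.** Part (a) follows from Lemma 4.4 by undoing the normalization. The final assertion follows from $m>0$ and $L\le1/c$.

For (b), note that

$$1-h\beta L\le1-2h\beta m<(1-h\beta m)^2.$$

We can therefore choose $\mu$ near $\beta m$ and $\lambda$ near $\beta L$ so that $q<\rho^2$.

After normalization, $y>0$ almost surely. Choose $A$ with $\mathbb P\{\|x\|\le Ay\}>1-\varepsilon$. Dilate $\Omega$ and $\mathbb P$ about the origin until the tangent ball has radius at least $(4A^2+1)/2$. This leaves the probability unchanged and ensures (29).

Let $B_N$ be the set of $\hat u\in\Omega$ whose image in $\Omega_N$ is attracted by (24). It is a Borel set because $T$ is a Borel map. By Lemma 4.6, almost every $\hat u$ with $\|\hat x\|\le A\hat y$ belongs to $B_N$ for all large $N$. Fatou's lemma gives $\liminf_N\mathbb P(B_N)>1-\varepsilon$. Choose a large $N$ and return to the original coordinates. □

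We can now determine exactly when the method is globally convergent. Termination at a solution counts as convergence.

**Theorem 4.2.** *Fix a nonempty closed convex set $\Omega$ and the parameters of Algorithm 3.1. Assume that either $\beta_l=\beta_0=\beta_u$, or $2c/5<\beta_0\le14c/15$. The following statements are equivalent.*

(i) *For every $F$ satisfying (2) with $\Omega^*\ne\emptyset$, and every $u^0\in\Omega$, the iterates converge to a solution.*

(ii) *The same holds for all gradients of strongly convex functions whose gradient is $(1/c)$-Lipschitz.*

(iii) *For every $F$ and $u^0$ as in (i), the vectors $e$ and $d$ are parallel at every iteration, so that every step is the step of [4].*

(iv) *We have $\theta(1-\beta_0/(4c))\le1$, or $\dim\Omega\le1$, or $\Omega$ is affine.*

**Proof.** Lemmas 4.2 and 2.1(c), with $\alpha\ge1-\beta_u/(4c)>0$, show that (iii) implies (i). Statement (ii) is a special case of (i).

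Assume (iv). If $\dim\Omega\le1$, the directions are parallel because both are differences of points of $\Omega$. If $\Omega$ is affine, then $d=se$. In the remaining case, Lemma 4.1 gives (iii) provided that $\beta_k\ge\beta_0$ for all $k$. This is clear for constant $\beta$. Otherwise, (2) gives $\omega_k\le\beta_k/c$. Rule (11) can thus reduce $\beta_k$ only when $\beta_k>1.4c$, and then $\beta_{k+1}>14c/15\ge\beta_0$. So (iv) implies (iii).

Finally, suppose that (iv) fails. For constant $\beta$, Theorem 4.1(a) contradicts (ii). In the adaptive case, apply that theorem with

$$\beta=\beta_0,\qquad m=0.4/\beta_0,\qquad L=\min\{1/c,1/(2\beta_0)\}>m.$$

By (7), every $\omega_k$ lies in $[0.4,0.5]$. Rule (11) never changes $\beta_k$, and the cycle again contradicts (ii). □

**Remark 4.2.** In the runs constructed above, independent directions occur only at $a_0$ or in $U$. Estimate (28), whose proof does not use $q<\rho^2$, bounds their angle away from zero. Hence Theorem 4.1 remains true if the second branch of S3 is used whenever the angle is below a sufficiently small positive tolerance. This tolerance depends only on $c,\beta,\theta,\gamma,m,L$.

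The cycles may be small in the original coordinates, so absolute tolerances require separate consideration. If $\Omega$ is a cone, as in complementarity problems, replacing $f$ by $t^2f(\cdot/t)$ multiplies the residuals on the cycle by $t$ and the determinants by $t^4$. On cones, the existence of cycles therefore survives any fixed absolute tolerances for stopping and for the determinant. We make no such claim for general $\Omega$.

## 5. Computational examples

The functions in Section 4 are not quadratic. The following two examples have affine mappings and can be checked by hand. In both, $\Omega=R^2_+$, so $e=\min\{u,\beta F(u)\}$ componentwise.

**Example 5.1 (a cycle with the published parameters).** Let

$$F(u)=\begin{pmatrix}20&3\\3&12\end{pmatrix}u-\begin{pmatrix}33000\\2000\end{pmatrix}.$$

The matrix has eigenvalues $11$ and $21$. Thus $F$ is the gradient of a strongly convex quadratic, and its exact co-coercivity modulus is $c=1/21$. The solution is $u^*=(1650,0)$.

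As in the first experiment of [1], take $\theta=\gamma=1.8$, $\beta_0=0.7c=1/30$ and $u^0=0$. Then $\alpha=0.825$ and $s=h=1.485$. The point $u^0$ is free, and the second step is given by (17). All entries of Table 1 are exact.

**Table 1.** Two iterations of Algorithm 3.1.

| | $k=0$ | $k=1$ |
|---|---|---|
| $u^k$ | $(0,\ 0)$ | $(1633.5,\ 99)$ |
| $F(u^k)$ | $(-33000,\ -2000)$ | $(-33,\ 4088.5)$ |
| $e$ | $(-1100,\ -200/3)$ | $(-1.1,\ 99)$ |
| $d$ | $(-1633.5,\ -99)$ | $(-1.6335,\ 99)$ |
| $w$ | $(-907.5,\ -55)$ | $(1558.3425,\ 99)$ |
| $u^k-\gamma w$ | $(1633.5,\ 99)$ | $(-1171.5165,\ -79.2)$ |

Hence $u^2=0=u^0$. In both steps,

$$\omega_k=\frac{\|(666,123)\|}{30\,\|(33,2)\|}\approx0.683.$$

Rule (11) leaves $\beta_k$ unchanged for any admissible $\beta_l,\beta_u$, so the method cycles forever. In the second step, the distance to the solution grows from about $100.4$ to $1650$. This contradicts Theorems 4.1 and 4.2 of [1].

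Both coordinates of $u^1-\gamma w$ are strictly negative. By continuity, every feasible starting point sufficiently close to $0$ also gives $u^2=0$ and enters the cycle. The determinant at $u^1$ is $52.8165^2\approx2790$. Scaling the constant term of $F$ makes this determinant and both residuals as large as desired.

**Example 5.2 (unbounded iterates).** Let $\beta$ be constant, $s>1$ and $0<\gamma<\theta$. This includes all $\gamma\in(0,1]$. Take $0<\mu\le\min\{1/8,\beta/(6c)\}$ and

$$\beta F(x,y)=\mu\,(3x,\ 1+y-2x).$$

This mapping is strongly monotone, and the solution is $0$. It satisfies (2) because

$$6(3x^2-2xy+y^2)-\big(9x^2+(y-2x)^2\big)=5x^2-8xy+5y^2\ge0.$$

We claim that the iterates are unbounded from every point $(X,y_0)$ with $0\le y_0\le1$ and $X$ sufficiently large.

Here $\sigma=s$ and $3s\mu<1$. A feasible point is therefore free exactly when $y\ge s\mu(1+y-2x)$. Put $\rho=1-h\mu$. A free step multiplies $1+x+y$ by $\rho$, and it multiplies $x$ by $1-3h\mu\in[1/4,\rho^3]$.

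Let $X\ge12$. The starting point is free. Since $1+x+y\ge1$ on $\Omega$, there is a first nonfree iterate $(x,y)$, reached after $j\ge1$ steps. It satisfies $3y+2x<1$, because $s\mu<1/4$. Hence $\rho^j\le2/X$ and

$$0<x\le8/X^2.$$

Its predecessor $(x',y')$ is free and has $x'\le4x<1/4$. It follows that $y'\ge s\mu/2$ and

$$y\ge(1-h/s)y'\ge(s-h)\mu/2.$$

At $(x,y)$ we have $e=(3\mu x,b)$ with $y/s<b\le y$, and $d=(3s\mu x,y)$. By (17), the next iterate $(x_+,y_+)$ satisfies $0\le y_+\le1$ and

$$x_+\ge\frac{\gamma b(y-\alpha b)}{3\mu x}\ge\frac{\gamma(1-\alpha)y^2}{3s\mu x}\ge\kappa X^2,\qquad\kappa=\frac{\gamma(1-\alpha)(s-h)^2\mu}{96s}>0.$$

If $X\ge\max\{12,2/\kappa\}$, then $x_+\ge2X$ and the argument can be repeated indefinitely. This proves the claim.

## 6. Conclusion

For constant $\beta$, and under the adaptive rule with $2c/5<\beta_0\le14c/15$, the method of [1] without tolerances is globally convergent on a given feasible set exactly when it reduces to the method of [4]. Outside this range, neither a small corrector relaxation nor a condition number close to one prevents cycling. For constant $\beta$, an absolutely continuous random start gives no positive success probability that is uniform over problems with condition number at most two.

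Requiring $\tau\ge0$ repairs the method, but returns the one-direction residual step. It remains open to determine which uniform bounds on a negative coefficient $\tau$, or on the angle between the two directions, preserve convergence for all co-coercive problems.
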